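\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[round]{natbib}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\textbf{Adaptive Revealed Preference Tests Need Only $\eps^{-1-o(1)}$ Budgets, for Any Number of Goods}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

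\begin{abstract}
\noindent
Gauthier, Malhotra and Troccoli Moretti show that, with $\ell$ goods, about $\eps^{-(\ell+3)}$ random budgets let a revealed preference test detect every Lipschitz choice function at distance $\eps$ from rationality. This paper shows that $\eps^{-1-o(1)}\ln(1/\delta)$ adaptively chosen budgets give power $1-\delta$, for every fixed $\ell$. The test still has size zero, and against Lipschitz alternatives it is Afriat's test. If the analyst also checks the Lipschitz bound on the data, the guarantee covers every measurable choice function that is $\eps$-far from all rational demands. For that problem the bound is optimal up to the factor $\eps^{-o(1)}$. Adaptivity cannot be dropped: any design fixed in advance needs order $\eps^{-(\ell-2)/4}$ budgets.
\end{abstract}

\noindent{\bf Keywords}: revealed preference, statistical power, adaptive experiments, property testing

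\noindent{\bf JEL classification}: C12, C91, D11, D12

\section{Introduction}

An analyst who finds no violation of the revealed preference (RP) axioms would like to conclude that the decision maker (DM) is nearly rational. \citet{GMT}, henceforth GMT, say when this conclusion is justified. Suppose there are $\ell$ goods, choices are $L$-Lipschitz in prices and income, and budgets are drawn independently. By their Theorem 3.1 and Lemma 1, an RP test detects any departure larger than $\eps$ with probability $1-\delta$ after
\begin{equation}\label{eq:GMT}
O\Big(\eps^{-2}\big[\ln^2(1/\eps)\,(L/\eps)^{\ell+1}+\ln(1/\delta)\big]\Big)
\end{equation}
observations. The exponent grows with $\ell$ because their argument learns the entire choice function.

An example shows why random budgets are wasteful. Take a consumer whose Slutsky matrix has the wrong sign in a single direction, and only slightly. To expose her, the analyst must change relative prices almost exactly in that direction. With many goods, two random budgets will rarely do so. An experimenter who sees each choice before setting the next budget can look for the direction instead. Other consumers are harder to catch. Their violations may involve only long cycles, or only distant budgets, and the experimenter does not know which kind she faces.

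How many budgets does she need to catch all of them? GMT raise adaptive sampling as a way to gain power, but their bounds for it concern linear, piecewise linear and CES utilities. This paper treats the nonparametric case. Theorem~\ref{thm:main} gives a design that uses at most
\begin{equation}\label{eq:main}
\frac{\ln(1/\delta)}{\eps}\,\exp\Big(C_*\sqrt{\ln(1/\eps)}\Big)
\end{equation}
budgets and has power $1-\delta$ against every choice function farther than $\eps$ from all rational demands. The number of goods enters only through the constant $C_*$. The size remains zero, and the alternative need not be Lipschitz or even continuous. Theorem~\ref{thm:lower} shows that the factor $\ln(1/\delta)/\eps$ is necessary, and that without adaptivity the exponent must grow linearly in $\ell$.

The design searches a tree of ever thinner regions of budgets, each shaped to the DM's revealed indifference surfaces. The tree is large, but the regions at each depth have small total volume, so a few random branches suffice to check it. If these branches rarely produce a violation, the tree yields one utility function that nearly reproduces the DM's choices on most budgets.

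The scope of the result differs from that of GMT in three ways. First, the null is utility maximisation, their leading case, whereas they allow any subclass of Lipschitz choice functions. Second, distance is measured to all rational demands, whereas they measure it to the $L$-Lipschitz ones. A choice function that is close only to rational demands with larger Lipschitz constants is therefore not an alternative here. Third, the measure defining distance must have a bounded density, and the analyst must be able to offer budgets somewhat outside its support. The result is also asymptotic in $\eps$. It uses exact observations, and $C_*$ grows with $\ell$ and is too large for laboratory use.

Section~\ref{sec:setup} gives the setup. Section~\ref{sec:results} states the upper and lower bounds. Section~\ref{sec:design} describes the design, and Section~\ref{sec:conclusion} concludes. Proofs are in the Appendix.

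\subsection{Related Literature}

\citet{Afriat} and \citet{Varian} showed that a finite dataset can be rationalised exactly when it satisfies the Generalized Axiom of Revealed Preference (GARP). The power of this test has usually been assessed against random choice or by indices computed from the observed budgets \citep{Bronars,BC,AGH}. \citet{CT} show that power against random choice vanishes when the number of goods grows and the sample is fixed. The present paper fixes the number of goods and lets $\eps$ fall. The closest work is GMT, whose formulation of the testing problem I adopt. Their bound rests on the learning theorem of \citet{BV}, and their adaptive bounds come from \citet{Balcan}.

Setting income so that an earlier choice is just affordable is a familiar way to raise power \citep{Sippel,BBC}. I know of no uniform finite-sample guarantee for such designs. Bracketing an indifference surface between two sequences of compensated incomes is the idea of \citet{Houthakker}. Measuring utility by compensated income at reference prices follows \citet{HU}.

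Several tools come from geometry and computer science. Lemma~\ref{lem:cover} is a version of the economic cap covering of \citet{BL}, and \citet{AFM} use hierarchies of related coverings to search convex bodies. The searches within a region use the centre-of-gravity method of \citet{Levin} and \citet{Newman}. The repair of a function by bisection follows \citet{EKKRV} and \citet{JR}. Running many cheap trials and a few expensive ones is standard in property testing \citep{Goldreich}. The non-adaptive lower bound borrows the hidden direction that \citet{BBB} use for testing convexity. \citet{MP} test incentive compatibility of single-parameter mechanisms. The difficulty specific to demand is that utility values are never observed, local measurements of them need not fit together, and income effects are unrestricted. Proposition~\ref{prop:utility} deals with this.

\section{Setup}\label{sec:setup}

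There are $\ell\ge2$ goods. Prices lie in a compact convex set $\cP\subset\R^\ell_{>0}$ with nonempty interior, and income lies in a compact interval $\cI\subset\R_{>0}$. A budget $b=(p,I)$ has budget set $B(b)=\{y\in\R^\ell_{\ge0}:p\cdot y\le I\}$. The consumption space $Y\subset\R^\ell_{\ge0}$ is compact and convex and contains every budget set. The Euclidean norm is $\|\cdot\|$, and $|S|$ is the Lebesgue measure of a set $S$.

A \emph{choice function} is a Borel map $g$ on $\cP\times\cI$ with $g(b)\in B(b)$. Let $\cG$ be the class of $L$-Lipschitz choice functions, where $L$ is known. Let $\cR$ be the class of demands generated by complete, transitive, continuous, strictly monotone and strictly convex preferences on $Y$. The rationality null of GMT is $\cF=\cR\cap\cG$. Given a probability measure $\mu$ on budgets, the distance from rationality is
\[
d(g)=\inf_{f\in\cR}\int\|g(b)-f(b)\|\,\mathrm d\mu(b).
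\]
Let $\Gamma$ be the largest ratio $p_l/p'_l$ over goods $l$ and $p,p'\in\cP$.

\begin{assumption}\label{as:mu}
The measure $\mu$ has a bounded density and is supported in $\Omega=\cP_0\times[I_0,I_1]$, where $\cP_0$ is a compact subset of the interior of $\cP$ and $[I_0/(2\Gamma^2),\,2\Gamma^2I_1]\subseteq\cI$.
\end{assumption}

The condition on $\cI$ lets the analyst compensate the DM for price changes.

\begin{mydef}[Designs and Size]
A \emph{design} is a possibly randomised rule that offers budgets one at a time and observes $g$ at each. It is \emph{non-adaptive} if the offers do not depend on the choices observed. A test has \emph{size zero} on a class if it never rejects a dataset that some member of the class generates.
\end{mydef}

In a dataset $\{(p_i,I_i,x_i)\}$, write $i\succeq_0j$ if $p_i\cdot x_j\le I_i$, and let $\succeq$ be the transitive closure of $\succeq_0$.

\begin{mydef}[Consistency]
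A dataset is \emph{consistent} if, for all $i$ and $j$:
\begin{enumerate}
\item[(C1)] $p_i\cdot x_i=I_i$;
\item[(C2)] $i\succeq j$ implies $p_j\cdot x_i\ge I_j$;
\item[(C3)] $\|x_i-x_j\|\le L\|(p_i,I_i)-(p_j,I_j)\|$.
\end{enumerate}
\end{mydef}

Condition (C2) is GARP. \emph{Afriat's test} rejects when (C1) or (C2) fails, and it has size zero on $\cR$. The \emph{consistency test} rejects when any of the three conditions fails, and it has size zero on $\cF$.

\section{Finite-Sample Theory}\label{sec:results}

\subsection{The Power Bound}

\begin{thm}\label{thm:main}
Under Assumption~\ref{as:mu} there is a constant $C_*$, depending only on $\ell,L,\cP,\cI,Y,\Omega$ and the bound on the density, with the following property. For all $\eps,\delta\in(0,\frac12]$, Algorithm~1 below offers at most
\[
\frac{\ln(1/\delta)}{\eps}\,\exp\Big(C_*\sqrt{\ln(1/\eps)}\Big)
\]
budgets, and on the resulting dataset:
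\begin{enumerate}
\item[(i)] the consistency test has size zero and power at least $1-\delta$ for
\[
\mathbf H_0:g\in\cF\qquad\text{vs.}\qquad\mathbf H_1:d(g)>\eps;
\]
\item[(ii)] Afriat's test has size zero and power at least $1-\delta$ for
\[
\mathbf H_0:g\in\cR\qquad\text{vs.}\qquad\mathbf H_1:g\in\cG\text{ and }d(g)>\eps.
\]
\end{enumerate}
\end{thm}

In part (i), smoothness is part of the hypothesis being tested and is not assumed of the alternative. An RP characterisation of $\cF$ in the sense of GMT rejects every inconsistent dataset, so it has the same guarantee. Part (ii) keeps their Lipschitz alternatives and requires nothing of the null beyond rationality.

\begin{rem}
For fixed $\delta$, the separation detectable with $n$ budgets is $n^{-1+o(1)}$. The separation guaranteed by \eqref{eq:GMT} is $n^{-1/(\ell+3)+o(1)}$.
\end{rem}

\subsection{Lower Bounds}

The lower bounds perturb the demand $g_0(p,I)=I\one/(p\cdot\one)$, where $\one=(1,\dots,1)$.

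\begin{thm}\label{thm:lower}
Suppose that $\mu$ has a density bounded away from zero on some open set, and that $L$ exceeds the Lipschitz constant of $g_0$. There is a constant $C$ such that the following holds for $\eps\le1/C$ and $\delta\le\frac14$. Consider a design with at most $n$ offers and a test of size zero on $\cF$.
\begin{enumerate}
\item[(i)] If the power is at least $1-\delta$ against every $g$ with $d(g)>\eps$, then $n\ge\ln(1/\delta)/(C\eps)$.
\item[(ii)] If the power is at least $1-\delta$ against every $g\in\cG$ with $d(g)>\eps$, then $n\ge\eps^{-\ell/(\ell+1)}/C$.
\item[(iii)] If the design in (ii) is non-adaptive, then $n\ge\eps^{-(\ell-2)/4}/C$.
\end{enumerate}
\end{thm}

Thus Theorem~\ref{thm:main}(i) has the optimal exponent for every $\ell$ and the optimal dependence on $\delta$. When only Lipschitz alternatives matter, the optimal exponent lies between $\ell/(\ell+1)$ and $1$. I do not close this gap, but no exponent below $1$ is valid for all $\ell$. Part (iii) covers independent sampling and every other design drawn in advance. It shows that no sharper analysis of random budgets can remove $\ell$ from the exponent in \eqref{eq:GMT}. All the alternatives used in the proof exhaust the budget and are homogeneous of degree zero.

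\section{The Adaptive Design}\label{sec:design}

A bundle $y$ is identified with the linear function $q\mapsto q\cdot y$ of prices. For a convex body $K\subseteq\cP$, let $\|y\|_K=\max_{q\in K}|q\cdot y|$. Put
\begin{gather*}
\bar p=\max_{q\in\cP}q\cdot\one,\qquad \Lambda=\exp(2L\operatorname{diam}\cP),\qquad\kappa=12\ell+14,\\
A_0=\Lambda+6+\bar pL\Lambda(11\Lambda+3),\qquad A=\max\Big\{3\kappa^2A_0,\ \max_{y\in Y}\|y\|_\cP\Big\}.
\end{gather*}
The design uses \emph{thicknesses} $t_0,\dots,t_k$ and \emph{resolutions} $h_0,\dots,h_N$, given by
\[
k=3+\big\lceil\sqrt{\ln(1/\eps)}\,\big\rceil,\qquad M=M_0^k,\qquad t_j=M^{-j},\qquad h_r=2^{-r}M^{-5},
\]
where $N$ is the least integer with $M^9h_N\le\eps/2$.

The letter $C$ denotes constants that depend on the environment but not on $\eps$, $\delta$, $g$ or $M_0$. The constant $M_0$ is chosen last. It is so large that each of the finitely many constants $C$ below satisfies
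\begin{equation}\label{eq:M}
kC^k\le M,\qquad C\ln\frac1{h_Nt_k}\le M,\qquad C\sqrt{t_{k-1}}\le M^8h_N.
\end{equation}
For the last inequality, note that $M^8h_N>\eps/(4M)$, and that $t_{k-1}\le M^{-2}M_0^{-3}\eps^2$ once $\ln M_0\ge2$.

Two conventions apply throughout. First, every procedure stops as soon as its observations are inconsistent. Second, every offer $(q,w)$ described below comes with auxiliary offers at the same prices. Their incomes are the endpoints of $\cI$ and the first $J=\lceil\log_2(1/(h_Nt_k))\rceil$ midpoints of a bisection search for $w$ in $\cI$.

\subsection{Compensated Paths}

Given a resolution $h$, let $\tau_0=0$ and
\[
\tau_{i+1}=\min\Big\{1,\ \tau_i+\tfrac h2\big(\min\{\tau_i,1-\tau_i\}+t_k\big)\Big\},\qquad\Delta_i=\tau_{i+1}-\tau_i.
\]
This mesh reaches $1$ after $n_h\le Ch^{-1}\ln(1/t_k)$ steps.

\begin{mydef}[Paths and Links]
Let $q,q'\in\cP$, $v=q'-q$ and $q_i=q+\tau_iv$. The \emph{path} from $(q,w)$ to $q'$ observes $x_i=g(q_i,w_i)$ for $0\le i\le n_h$, where $w_0=w$ and $w_{i+1}=q_{i+1}\cdot x_i$.

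A \emph{link} with allowance $\eta\ge0$ is a path followed by a return journey. Put
\[
\lambda=\sum_{i<n_h}\Delta_i\,v\cdot(x_i-x_{i+1}),\qquad\eta'=\Lambda(\eta+\Lambda\lambda+ht_k).
\]
The return journey offers $(q_i,w_i')$ for $i=n_h,\dots,0$, where $w'_{n_h}=w_{n_h}-\eta'$ and $w_i'=q_i\cdot g(q_{i+1},w'_{i+1})$.

The link $b\to q$ runs from $b$ to $q$ with allowance $0$. The link $b\to q\to q'$ adds a second link, from the last budget of the first path to $q'$, whose allowance is the number $\eta'$ of the first link.
\end{mydef}

For a consistent dataset containing the budget $b=(p,I)$, define
\[
e(q)=\min\{q\cdot x_i:\ i\succeq b\},\qquad\alpha(q,q')=2e\big(\tfrac{q+q'}2\big)-e(q)-e(q').
\]
The function $e$ is the revealed upper bound on expenditure of \citet{Varian}. It is concave, so $\alpha\ge0$. Moreover $e\le g(b)$, and $e(p)=I$ by (C2), so $I/\Gamma\le e\le\Gamma I$. By transitivity,
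\begin{equation}\label{eq:e}
\text{if $(q,w)$ is observed and $w\ge e(q)$, then $e\le g(q,w)$ on $\cP$.}
\end{equation}

\begin{lem}\label{lem:link}
There are increasing maps $T^h_{q,q'}:\R\to\R$, determined by $g$ and not by any dataset, whose difference quotients lie in $[1/\Lambda,\Lambda]$. In every consistent dataset they have the following properties at each resolution $h$.
\begin{enumerate}
\item[(a)] A path from $(q,w)$ to $q'$ ends at an income within $Ch_Nt_k$ of $T^h_{q,q'}(w)$. Paths from $(q,w)$ and $(q,\tilde w)$ to $q'$ end at bundles at most $L\Lambda|w-\tilde w|$ apart.
\item[(b)] If the data contain the link $b\to q$, then
\[
|T^h_{p,q}(I)-e(q)|\le Ch\big(\alpha(p,q)+t_k\big),\qquad e(q)\ge q\cdot g(b)-C\big(\|q-p\|^2+t_k\big).
\]
\item[(c)] If the data contain the link $b\to q\to q'$, then
\[
|T^h_{q,q'}(e(q))-e(q')|\le Ch\big(\alpha(p,q)+\alpha(q,q')+t_k\big).
\]
\end{enumerate}
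\end{lem}

In words, a link measures compensated income with an error proportional to the curvature of $e$ along the way. Where $e$ is within $t$ of a linear function, about $1/h$ offers give accuracy of order $ht$.

\subsection{A Tree of Budget Regions}

The next lemma covers the nearly flat pieces of a concave function with little overlap.

\begin{lem}\label{lem:cover}
Let $\phi$ be continuous and concave on a convex body $K$, let $s>0$, and let $\mathcal A$ be a finite set of bundles $y$ with $|\max_K(\phi-y)|\le s$. Put
\[
S_y=\{q\in K:\phi(q)\ge q\cdot y-2s\},\qquad K_y=\{q\in K:\phi(q)\ge q\cdot y-\kappa s\}.
\]
There is $\mathcal C\subseteq\mathcal A$ with $\sum_{c\in\mathcal C}|K_c|\le(2\kappa)^\ell|K|$ such that each $y\in\mathcal A$ can be assigned to some $c\in\mathcal C$ with $S_y\subseteq K_c$ and $\|y-c\|_{K_c}\le2\kappa^2s$.
\end{lem}

A \emph{node} $\nu=(K,z,c)$ consists of a convex body $K\subseteq\cP$, a base price $z\in\cP$ and a bundle $c\in Y$. If $\nu$ has depth $j$, its \emph{slab} is
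\[
\Sigma_\nu=\{(q,w)\in K\times\R:\ |w-q\cdot c|\le At_j\}.
\]
The root has depth $0$, with $K=\cP$, $c=0$ and any $z\in\cP$. Its slab contains $\Omega$.

\begin{mydef}[Survey]
The \emph{survey} of a node $(K,z,c)$ of depth $j<k$ determines its children. Write $t=t_j$ and $t'=t_{j+1}$, and make all selections by fixed rules.
\begin{enumerate}
\item Let $\cN$ be a maximal subset of $\{y\in Y:\|y-c\|_K\le At\}$ that is $t'$-separated in $\|\cdot\|_K$. Let $W$ be the set of multiples of $t'$ in $[I_0/(2\Gamma),2\Gamma I_1]$ that are within $2At$ of $z\cdot c$. Write $x(w,q)$ for the last bundle on the path from $(z,w)$ to $q$ at resolution $h_0$.
\item For each $(w,y)\in W\times\cN$, start with $S=K$. Let $q$ be the centroid of $S$, and observe $x(w,q)$. If $q\cdot x(w,q)\ge q\cdot y-4t'$, call $q$ the \emph{witness} of $(w,y)$ and stop. Otherwise replace $S$ by $\{q'\in S:q'\cdot x(w,q)\ge q'\cdot y-4t'\}$, and repeat unless $|S|<(t'/(2A))^\ell|K|$.
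\item Let $Z$ be the set of all centroids used. Observe $x(w,q)$ for all $(w,q)\in W\times Z$, and put $e_w(q')=\min_{q\in Z}q'\cdot x(w,q)$. The \emph{level} of $y\in\cN$ is the least $w\in W$ with $\max_K(e_w-y)\ge-3t'$, provided that it exists and is not the smallest element of $W$.
\item For each $w\in W$, apply Lemma~\ref{lem:cover} to $\phi=e_w$, $s=A_0t'$ and the bundles of level $w$. Each $c'\in\mathcal C$ gives a child $(K_{c'},z',c')$ of level $w$, where $z'$ is the witness of $(w,c')$. A bundle assigned to $c'$ is assigned to this child.
\end{enumerate}
If the observations of the survey are inconsistent, the node has no children.
\end{mydef}

\begin{lem}\label{lem:survey}
A survey makes at most $M^C$ offers. If it is consistent, then:
\begin{enumerate}
\item[(a)] $|e_w-e_{\tilde w}|\le\bar pL\Lambda|w-\tilde w|$ on $\cP$ for all $w,\tilde w\in W$;
\item[(b)] every $(w,y)\in W\times\cN$ with $\max_K(e_w-y)\ge-3t'$ has a witness;
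\item[(c)] Step 4 is well defined, and the children $\nu'$ of $\nu$ satisfy $\sum_{\nu'}|\Sigma_{\nu'}|\le C|\Sigma_\nu|$.
\end{enumerate}
\end{lem}

The surveys define a finite tree, which depends on $g$ but involves no randomness. From one depth to the next, slabs become $M$ times thinner while their total volume grows by at most a constant factor.

\subsection{Testing Algorithm}

Let $\theta>0$ be the distance from $\cP_0$ to the boundary of $\cP$, and let $\mathbf u_1,\dots,\mathbf u_\ell$ be the coordinate vectors.

\begin{mydef}[Audit]
Let $\nu$ have depth $j<k$, let $b=(p,I)\in\Omega$, and let $0\le r\le N$. The \emph{audit} $(\nu,b,r)$ consists of:
\begin{enumerate}
\item the surveys of $\nu$ and of its ancestors;
\item for each of these nodes, with base price $z$, the link $b\to z$ and the links $b\to z\to q$ to all its witnesses $q$, at each of the resolutions $h_0,\dots,h_r$;
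\item the links $b\to p\pm\theta\sqrt{t_j}\,\mathbf u_l$ for $l=1,\dots,\ell$, at resolution $h_0$.
\end{enumerate}
\end{mydef}

\begin{tcolorbox}[colback=gray!5,colframe=gray!60,colbacktitle=gray!30,coltitle=black,title=Algorithm 1: Adaptive Revealed Preference Design]
For each $r=0,\dots,N$, run $\lceil2M^{10}h_r\ln(1/\delta)/\eps\rceil$ independent trials of the following form.
\begin{enumerate}
\item Draw $j$ uniformly from $\{0,\dots,k-1\}$.
\item Starting at the root, repeat $j$ times: survey the current node and move to a child, drawn with probability proportional to the volume of its slab. If there is no child, end the trial.
\item At the node $\nu$ reached, draw $b$ uniformly from $\Sigma_\nu$. If $b\in\Omega$, carry out the audit $(\nu,b,r)$.
\end{enumerate}
\end{tcolorbox}

Let $E_r$ be the set of $b\in\Omega$ for which some node $\nu$ of depth less than $k$ has $b\in\Sigma_\nu$ and an inconsistent audit $(\nu,b,r)$. This is a Borel set. The central step is that a single utility function nearly explains the choices outside $E_r$, for all $r$ at once.

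\begin{proposition}\label{prop:utility}
For every choice function $g$ there is a continuous $U:\R^\ell\to\R$ with the following property. If $0\le r\le N$ and $b\in\Omega\setminus E_r$, then every maximiser of $U$ on $B(b)$ is within $M^8h_r$ of $g(b)$.
\end{proposition}

The function $U$ appears only in the proof, and the analyst never computes it. It need not be monotone or quasi-concave, but this costs only a constant factor.

\begin{lem}\label{lem:regular}
Let $U$ be continuous, and let $\rho\ge0$ be bounded and Borel on $\Omega$. Suppose that, whenever $\rho(b)<\operatorname{diam}Y$, the bundle $g(b)$ exhausts the budget and every maximiser of $U$ on $B(b)$ is within $\rho(b)$ of $g(b)$. Then $d(g)\le C\int\rho\,\mathrm d\mu$.
\end{lem}

Up to powers of $M$, these two results say that $d(g)>\eps$ forces $|E_r|\ge\eps/h_r$ for some $r$. About $h_r/\eps$ trials then find a violation, and each costs about $1/h_r$ offers. The product is $1/\eps$, whatever the value of $r$.

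\section{Conclusion}\label{sec:conclusion}

When budgets are fixed in advance, the sample needed by a size-zero test of rationality grows like a power of $1/\eps$ whose exponent increases with the number of goods. When budgets respond to earlier choices, the exponent is at most one, and the test itself need not change. Three questions remain open: whether the factor $\eps^{-o(1)}$ can be removed, whether the constant can be made polynomial in the number of goods, and whether a comparable gain survives measurement error.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:link}}

\textbf{Step 1: the maps $T$.} Fix $q\in\cP$. Call an interval $[w,w']\subseteq\cI$ \emph{tame} if $\|g(q,w)-g(q,w')\|\le L(w'-w)$. If $\cI$ is not tame, set $\tilde g(q,\cdot)=0$. Otherwise bisect $\cI$ for at most $J$ generations, splitting an interval exactly when both halves are tame. Let $\tilde g(q,\cdot)$ interpolate $g(q,\cdot)$ linearly between the resulting endpoints, and extend it by constants outside $\cI$. In both cases $\tilde g(q,\cdot)$ is $L$-Lipschitz on $\R$.

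Let $T^h_{q,q'}$ be the composition of the maps $w\mapsto w+\Delta_i\,v\cdot\tilde g(q_i,w)$, applied for $i=0,\dots,n_h-1$ in turn. Since $\Delta_iL\|v\|\le\frac12$ and $\sum_i\Delta_i=1$,
\begin{equation}\label{eq:prod}
\prod_i(1+\zeta_i)\in[1/\Lambda,\Lambda]\qquad\text{whenever }|\zeta_i|\le\Delta_iL\|v\|.
\end{equation}
This bounds the difference quotients.

\medskip\noindent\textbf{Step 2: part (a).} Suppose $(q,w)$ and its auxiliary offers belong to a consistent dataset. By (C3), each interval in the bisection search for $w$ is split, down to generation $J$. Hence $\|\tilde g(q,w)-g(q,w)\|\le C2^{-J}\le Ch_Nt_k$. By (C1), a path satisfies $w_{i+1}=w_i+\Delta_i\,v\cdot x_i$, so the first claim follows from \eqref{eq:prod}. For two paths over the same prices, (C3) shows that each step multiplies the difference in incomes by a factor $1+\zeta_i$ as in \eqref{eq:prod}. One more use of (C3) gives the second claim.

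\medskip\noindent\textbf{Step 3: one link.} Consider a link from $(q,w)$ to $q'$ with $w-\eta\le e(q)\le w$. Put $s_i=v\cdot x_i$. Budget $i+1$ affords $x_i$, so (C2) gives $q_i\cdot x_{i+1}\ge w_i$, which is $s_{i+1}\le s_i$.

Let $d_i=w_i-w_i'$. By (C1) and (C3),
\[
d_i=(1+\zeta_i)\,d_{i+1}-\Delta_i(s_i-s_{i+1}),\qquad d_{n_h}=\eta',
\]
with $\zeta_i$ as in \eqref{eq:prod}. Therefore
\begin{equation}\label{eq:d}
\eta<\eta'/\Lambda-\Lambda\lambda\le d_i\le\Lambda\eta'.
\end{equation}
In particular $w_0'<e(q_0)$. By \eqref{eq:e}, $w'_{i+1}\ge e(q_{i+1})$ would imply $w_i'\ge e(q_i)$. Likewise $w_i\ge e(q_i)$ implies $w_{i+1}\ge e(q_{i+1})$. Hence
\begin{equation}\label{eq:sandwich}
w_i'<e(q_i)\le w_i\qquad\text{for all }i.
\end{equation}

Let $\Pi$ be the piecewise linear function with $\Pi(\tau_i)=w_i$. Then
\[
\sum_{i<n_h}\min\{\tau_{i+1},1-\tau_{i+1}\}(s_i-s_{i+1})=2\Pi(\tfrac12)-\Pi(0)-\Pi(1)\le\alpha(q,q')+2\Lambda\eta'.
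\]
The equality holds for each kink of $\Pi$ separately. The inequality uses \eqref{eq:d}, \eqref{eq:sandwich} and the concavity of $e$. The mesh satisfies $\Delta_i\le h(\min\{\tau_{i+1},1-\tau_{i+1}\}+t_k)$, so $\lambda\le h(\alpha(q,q')+2\Lambda\eta'+Ct_k)$. Substituting this in the definition of $\eta'$ and using $4\Lambda^3h\le1$ gives
\begin{equation}\label{eq:eta}
0\le w_{n_h}-e(q')\le\eta'\le C\big(\eta+h\,\alpha(q,q')+ht_k\big).
\end{equation}
Also, (C3) gives $s_i-s_{i+1}\le C\Delta_i\|v\|^2$, so
\begin{equation}\label{eq:crude}
\lambda\le Ch\|v\|^2,\qquad w_{n_h}\ge q'\cdot x_0-C\|v\|^2.
\end{equation}

\medskip\noindent\textbf{Step 4: parts (b) and (c).} Step 3 applies to the link $b\to q$ with $\eta=0$. The first claim of (b) follows from \eqref{eq:eta} and (a). The second follows from $e(q)\ge w_{n_h}-\eta'$ and \eqref{eq:crude}. By \eqref{eq:eta}, the second link of $b\to q\to q'$ also meets the hypothesis of Step 3, with $\eta\le Ch(\alpha(p,q)+t_k)$. Part (c) follows from \eqref{eq:eta}, (a) and $|T^h_{q,q'}(w)-T^h_{q,q'}(e(q))|\le\Lambda\eta$. \qed

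\subsection{Proof of Lemma~\ref{lem:cover}}

Each $S_y$ is a convex body. Let $o_y$ be its centroid, and let $S_y'=\frac12(o_y+S_y)\subseteq S_y$. A classical theorem of Minkowski states that $o_y-(x-o_y)/\ell\in S_y$ for all $x\in S_y$. So if $f$ is affine and $f\le0$ on $S_y$, then
\begin{equation}\label{eq:centroid}
\min_{S_y}f\ge(\ell+1)f(o_y)\ge2(\ell+1)f(q)\qquad\text{for all }q\in S_y'.
\end{equation}

Let $\mathcal C\subseteq\mathcal A$ be maximal such that the sets $S_c'$, $c\in\mathcal C$, are disjoint. Assign each $y$ to some $c\in\mathcal C$ for which there is a point $q\in S_y'\cap S_c'$. On $S_y$ we have $y\le\phi+2s\le c+3s$, and on $S_c$ we have $c\le y+3s$. Thus $f=y-c-3s$ is nonpositive on $S_y$, and $f(q)\ge-6s$. By \eqref{eq:centroid}, $|y-c|\le(\kappa-2)s$ on $S_y$. Hence $S_y\subseteq K_c$. By symmetry, the same bound on $|y-c|$ holds on $S_c$.

Let $q^*\in S_c$ maximise $\phi-c$ on $K$. By concavity, $q^*+(K_c-q^*)/\kappa\subseteq S_c$. Linear extrapolation gives $\|y-c\|_{K_c}\le2\kappa^2s$. The inclusion also gives $|K_c|\le(2\kappa)^\ell|S_c'|$, and the sets $S_c'$ are disjoint subsets of $K$. \qed

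\subsection{Proof of Lemma~\ref{lem:survey}}

The set $W$ has at most $4AM+1$ elements, and $\cN$ has at most $(2AM+1)^\ell$ by comparison of volumes. A half-space containing the centroid of a convex body contains more than a third of its volume \citep{Grunbaum}. Each repetition in Step 2 removes such a half-space, so each search has at most $C\ln(1/t_k)$ repetitions. Together with \eqref{eq:M}, this bounds the number of offers by $M^C$.

Part (a) follows from Lemma~\ref{lem:link}(a). For (b), take $q^*\in K$ with $e_w(q^*)\ge q^*\cdot y-3t'$. For each $q\in Z$, the linear function $x(w,q)-y$ is at least $-3t'$ at $q^*$ and varies by at most $2A$ on $K$. So the set $q^*+\frac{t'}{2A}(K-q^*)$ survives every cut. The search cannot stop for lack of volume, and it therefore finds a witness.

For (c), let $y$ have level $w$. Then $w-t'\in W$ and $\max_K(e_{w-t'}-y)<-3t'$. By (a), $-3t'\le\max_K(e_w-y)\le A_0t'$. So Lemma~\ref{lem:cover} applies, and the required witnesses exist by (b). The slabs of the children have total volume at most $(4AM+1)(2\kappa)^\ell|K|\cdot2At'\le C|\Sigma_\nu|$. \qed

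\subsection{Proof of Proposition~\ref{prop:utility}}

\textbf{Step 1: construction of $U$.} We first convert income at each base price into income at the base price of the root. Let $\nu'$ be a child of a node $\nu$ of depth $j$, and let $z'$ and $z$ be their base prices. Put $\tilde T_0=T^{h_0}_{z,z'}$ and
\[
\tilde T_r=\operatorname{median}\big\{\tilde T_{r-1}-Mh_rt_j,\ \ T^{h_r}_{z,z'},\ \ \tilde T_{r-1}+Mh_rt_j\big\},\qquad1\le r\le N.
\]
Thus a finer resolution can revise a coarser one only slightly. Medians preserve bounds on difference quotients, so those of $\tilde T_N$ lie in $[1/\Lambda,\Lambda]$. Let $F$ be the identity at the root, and set $F_{\nu'}=F_\nu\circ\tilde T_N^{-1}$. By \eqref{eq:M}, every $F_\nu$ has difference quotients in $[1/M,M]$.

Let $\xi$ be uniform on $[0,1)^\ell$. Given $\xi$, each $y\in\R^\ell$ has a \emph{route} $\nu_0,\nu_1,\dots$ starting at the root. At a node $\nu_i=(K_i,z_i,c_i)$ with $i<k$, round $y$ down to a point $\tilde y$ of the grid $(t_{i+1}/\bar p)(\xi+\mathbb Z^\ell)$. Let $\hat y$ be the first element of that node's set $\cN$ with $\|\hat y-\tilde y\|_{K_i}\le2t_{i+1}$. If $\hat y$ exists and is assigned to a child, this child is $\nu_{i+1}$, and $w_i$ denotes its level. Otherwise the route stops.

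Since $\|y-\tilde y\|_\cP\le t_{i+1}$, we have $\|y-\hat y\|_{K_i}\le3t_{i+1}$. For the same reason, $\hat y$ exists whenever $y\in Y$ and $\|y-c_i\|_{K_i}\le At_i$.

If the route reaches depth $k$, put
\[
U_\xi(y)=\min_{0\le i<k}F_{\nu_i}\big(w_i+11\Lambda t_{i+1}\big).
\]
This expression takes finitely many values. If the route stops earlier, let $U_\xi(y)$ be a fixed number at least $1$ below all of them. Define $U(y)=\mathbb E\,U_\xi(y)$. The routes of two bundles can part only where the bundles are rounded differently, and
\begin{equation}\label{eq:cut}
\Pr\big(y\text{ and }y'\text{ are rounded differently at depth }i\big)\le C\|y-y'\|/t_{i+1}.
\end{equation}
Hence $U$ is continuous.

\medskip\noindent\textbf{Step 2: one step of a route.} Fix $r$, $b=(p,I)\in\Omega\setminus E_r$, $y\in B(b)$ and $\xi$. Write $h=h_r$. Along the route of $y$, put
\[
m_i=T^h_{p,z_i}(I),\qquad V_i=F_{\nu_i}(m_i).
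\]
The number $V_i$ is the value of the budget $b$ as measured at $\nu_i$. Say that $y$ is \emph{beaten at depth $i$} if $\nu_{i+1}$ exists and $m_i>w_i+(11\Lambda+1)t_{i+1}$. None of these notions refers to a dataset.

Let $i\le j<k$. Suppose that $\nu_j$ exists and that the audit $(\nu_j,b,r)$ is consistent. Compute $e$ from this audit, and let $Q=\{q\in\cP:e(q)\ge q\cdot y\}$. Note that $p\in Q$. Consider the statement
\[
(\mathrm H_i)\qquad
\begin{gathered}
Q\cup\{z_i\}\subseteq K_i,\qquad\|y-c_i\|_{K_i}\le At_i,\\
e\le c_i+At_i\ \text{ on }K_i,\qquad e(z_i)\ge z_i\cdot c_i-At_i.
\end{gathered}
\]
It holds at the root by the choice of $A$. It implies $|I-p\cdot c_i|\le At_i$, and hence $b\in\Sigma_{\nu_i}$. We show that it also implies the following.
\begin{enumerate}
\item[(1)] $|m_i-e(z_i)|\le Cht_i$. Moreover, $|T^{h'}_{z_i,q}(e(z_i))-e(q)|\le Ch't_i$ for every witness $q$ of $\nu_i$ and every $h'\in\{h_0,\dots,h_r\}$.
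\item[(2)] If $\nu_{i+1}$ exists and $y$ is not beaten at depth $i$, then $(\mathrm H_{i+1})$ holds.
\item[(3)] If $y=g(b)$, then $\nu_{i+1}$ exists and $m_i\le w_i+(11\Lambda-1)t_{i+1}$.
\end{enumerate}
Drop the index $i$, and write $t'=t_{i+1}$ and $T_q=T^{h_0}_{z,q}$. Note that $Ch_0t\le t'$. By (C1) and Lemma~\ref{lem:link}(a),
\begin{equation}\label{eq:wit}
T_q(w)\ge q\cdot x-5t'\qquad\text{if $q$ is the witness of }(w,x)\in W\times\cN.
\end{equation}

\emph{Proof of (1).} Let $\gamma=c+At-e$, which is nonnegative on $K$. Then $\alpha(q,q')\le\gamma(q)+\gamma(q')$ for $q,q'\in K$, and $\gamma(p),\gamma(z)\le2At$. Lemma~\ref{lem:link}(b) gives the first claim. For a witness $q$, Lemma~\ref{lem:link}(c) gives
\[
|T^{h'}_{z,q}(e(z))-e(q)|\le Ch'\big(t+\gamma(q)\big).
\]
Every $w\in W$ is within $3At$ of $e(z)$, so \eqref{eq:wit} yields $T_q(e(z))\ge q\cdot c-Ct$. Taking $h'=h_0$ gives $\gamma(q)\le Ct+Ch_0(t+\gamma(q))$. Hence $\gamma(q)\le Ct$, and the second claim follows.

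\emph{A preliminary for (2) and (3).} The bundle $\hat y$ exists by $(\mathrm H_i)$. We have $|e(z)-z\cdot c|\le At$ and $e(z)\in[I_0/\Gamma,\Gamma I_1]$. As $M$ is large, $W$ contains every multiple of $t'$ within $10\Lambda t'$ of $e(z)$. Let $w^+\in W$ be the least multiple of $t'$ that is at least $e(z)$. Applying \eqref{eq:e} along the paths from $(z,w^+)$ gives $e\le e_{w^+}$. In particular,
\[
e_{w^+}(p)\ge I\ge p\cdot y\ge p\cdot\hat y-3t'.
\]
So there is a least $w\in W$ with $\max_K(e_w-\hat y)\ge-3t'$, and $w\le w^+\le e(z)+t'$. If $\nu_{i+1}$ exists, then $w_i=w$.

\emph{Proof of (2).} Write $\nu_{i+1}=(K',z',c')$. Since $y$ is not beaten, (1) gives $e(z)\le w+(11\Lambda+2)t'$, so $w^+-w\le(11\Lambda+3)t'$. By Lemma~\ref{lem:survey}(a) and the definition of $A_0$,
\begin{equation}\label{eq:model}
e\le e_w+(A_0-\Lambda-6)t'.
\end{equation}
On $Q\subseteq K$ this gives $e_w\ge\hat y-A_0t'$. So $Q\subseteq S_{\hat y}\subseteq K'$ by Lemma~\ref{lem:cover}. The same lemma gives $\|y-c'\|_{K'}\le(3+2\kappa^2A_0)t'\le At'$. Since $\max_K(e_w-c')\le A_0t'$, inequality \eqref{eq:model} gives $e\le c'+At'$ on $K\supseteq K'$. Finally, $z'$ is the witness of $(w,c')$. By (1), the bound $e(z)\ge w-t'$ and \eqref{eq:wit},
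\[
e(z')\ge T_{z'}(e(z))-t'\ge T_{z'}(w)-(\Lambda+1)t'\ge z'\cdot c'-(\Lambda+6)t'.
\]
This is the last inequality of $(\mathrm H_{i+1})$. With \eqref{eq:model} it also gives $e_w(z')\ge z'\cdot c'-A_0t'$, so $z'\in K'$.

\emph{Proof of (3).} Now $e\le y$. By Lemma~\ref{lem:survey}(b), $(w,\hat y)$ has a witness $q$. By \eqref{eq:wit} and (1),
\[
T_q(w)\ge q\cdot y-8t'\ge e(q)-8t'\ge T_q(e(z))-9t'.
\]
Thus $w\ge e(z)-9\Lambda t'$. It follows that $w-t'\in W$, so $\hat y$ has a level and $\nu_{i+1}$ exists. Also $m_i\le e(z)+t'\le w+(9\Lambda+1)t'\le w+(11\Lambda-1)t'$.

\medskip\noindent\textbf{Step 3: a whole route.} Suppose that $\nu_j$ exists, that $j<k$, and that $y$ is not beaten at any depth less than $j$. We claim that
\begin{equation}\label{eq:track}
\|y-g(b)\|\le C\sqrt{t_j}\qquad\text{and}\qquad|V_j-V_i|\le M^4h\,t_{i+1}\quad\text{for all }i\le j.
\end{equation}

First, $b\in\Sigma_{\nu_j}$ by induction on $j$. This is true at the root. If $b\in\Sigma_{\nu_{j-1}}$, then the audit $(\nu_{j-1},b,r)$ is consistent because $b\notin E_r$. By (2), its function $e$ satisfies $(\mathrm H_0),\dots,(\mathrm H_j)$, so $b\in\Sigma_{\nu_j}$. The audit $(\nu_j,b,r)$ is therefore consistent as well. From now on we use its function $e$, which also satisfies $(\mathrm H_0),\dots,(\mathrm H_j)$ by (2).

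By $(\mathrm H_j)$, $e\le y+2At_j$ on $Q$. The same holds outside $Q$, where $e<y$. At each price $q=p\pm\theta\sqrt{t_j}\,\mathbf u_l$, Lemma~\ref{lem:link}(b) then gives $q\cdot(g(b)-y)\le Ct_j$. Since $p\cdot(g(b)-y)\ge0$, we obtain $\pm\theta\sqrt{t_j}\,(g_l(b)-y_l)\le Ct_j$. This proves the first part of \eqref{eq:track}.

For the second part, let $i<j$ and consider the maps $\tilde T$ of the child $\nu_{i+1}$. Its base price is a witness of $\nu_i$. By (1), for $1\le r'\le r$ the maps $T^{h_{r'}}_{z_i,z_{i+1}}$ and $T^{h_{r'-1}}_{z_i,z_{i+1}}$ differ at $e(z_i)$ by at most $3Ch_{r'}t_i\le Mh_{r'}t_i$. So the medians up to stage $r$ select their middle argument at this point, and $\tilde T_r(e(z_i))=T^h_{z_i,z_{i+1}}(e(z_i))$. The later stages move the value by at most $Mht_i$ in total. Applying (1) at both $\nu_i$ and $\nu_{i+1}$ gives
\[
|\tilde T_N(m_i)-m_{i+1}|\le(M+C)ht_i\le2Mht_i.
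\]
Since $V_i=F_{\nu_{i+1}}(\tilde T_N(m_i))$, it follows that $|V_{i+1}-V_i|\le2M^3ht_{i+1}$. Summing a geometric series completes the proof of \eqref{eq:track}.

\medskip\noindent\textbf{Step 4: comparison with the chosen bundle.} Let $y^0=g(b)$, and mark quantities on its route with the superscript $0$. By (3) and the induction in Step 3, this route reaches depth $k$ and $y^0$ is never beaten. By (3), \eqref{eq:track} and $h\le M^{-5}$,
\[
F_{\nu_i^0}\big(w_i^0+11\Lambda t_{i+1}\big)\ge V_i^0+t_{i+1}/M\ge V^0_{k-1}\qquad\text{for all }i<k.
\]
Hence $U_\xi(y^0)\ge V^0_{k-1}$.

Now let $y\in B(b)$ satisfy $\rho:=\|y-y^0\|>M^8h$, and suppose that its route reaches depth $k$. Then $y$ must be beaten, since otherwise \eqref{eq:track} and \eqref{eq:M} would give $\rho\le M^8h_N$. Let $j$ be the first depth at which it is beaten. By \eqref{eq:track}, $t_j\ge\rho^2/C$, so
\[
U_\xi(y)\le V_j-t_{j+1}/M\le V_j-\rho^2/M^3.
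\]
Let $s$ be the last depth at which the two routes agree. Since $y^0$ is never beaten, $s\le j$. We have $V_s=V_s^0$, so \eqref{eq:track} gives $V_j-V^0_{k-1}\le2M^4ht_{s+1}$. Therefore
\[
U_\xi(y)-U_\xi(y^0)\le2M^4h\sum_{i<k}t_{i+1}\,\mathbb I\{y,y^0\text{ are rounded differently at depth }i\}-\frac{\rho^2}{M^3}.
\]
This inequality also holds if the route of $y$ stops early, because the left side is then at most $-1$. Taking expectations and using \eqref{eq:cut} and \eqref{eq:M},
\[
U(y)-U(y^0)\le M^5h\rho-\rho^2/M^3<0.
\]
So $y$ does not maximise $U$ on $B(b)$. \qed

\subsection{Proof of Lemma~\ref{lem:regular}}

For $\tau\ge0$ and $y\ge0$, put $U_\tau(y)=\max_{0\le y'\le y}U(y')+\tau\,\one\cdot y$. This function is continuous, and it is strictly increasing if $\tau>0$. For $\tau>0$, define the closed convex sets
\[
D_\gamma=\operatorname{conv}\{y\in Y:U_\tau(y)\ge\gamma\}+\R^\ell_{\ge0}.
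\]
Let $\gamma_1<\dots<\gamma_m$ be equally spaced from $\min_YU_\tau$ to $\max_YU_\tau$. For $\omega\in(0,1)$, put
\[
u(y)=-\sum_{i=1}^m\omega^i\operatorname{dist}(y,D_{\gamma_i})+\omega^{m+1}\sum_l\ln(1+y_l).
\]
This function is continuous, strictly increasing and strictly concave, so its demand $f_{\tau,m,\omega}$ belongs to $\cR$. We let $\omega\to0$, then $m\to\infty$, then $\tau\to0$, along sequences. Fix $b$ with $\rho(b)<\operatorname{diam}Y$, and let $\gamma^*=\max_{B(b)}U_\tau$.

Let $i$ be the largest index with $\gamma_i\le\gamma^*$. A maximiser of $U_\tau$ on $B(b)$ lies in $D_{\gamma_1},\dots,D_{\gamma_i}$. Comparing values of $u$ shows that $\operatorname{dist}(f_{\tau,m,\omega}(b),D_{\gamma_i})\to0$ as $\omega\to0$.

As $m\to\infty$ we have $\gamma_i\to\gamma^*$. By Carath\'eodory's theorem and compactness, limits of points of $D_{\gamma_i}\cap B(b)$ lie in $D_{\gamma^*}\cap B(b)$. By strict monotonicity, every $y$ with $U_\tau(y)\ge\gamma^*$ costs at least $I$. So $D_{\gamma^*}\cap B(b)$ is the convex hull of the maximisers of $U_\tau$ on $B(b)$.

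As $\tau\to0$, limits of these maximisers maximise $U_0$ on $B(b)$. A maximiser $y$ of $U_0$ satisfies $y\ge y'$ for some maximiser $y'$ of $U$. Then $p\cdot(y-y')\le p\cdot(g(b)-y')\le C\rho(b)$. Prices are bounded away from zero, so $\|y-g(b)\|\le C\rho(b)$. Altogether,
\[
\limsup_{\tau\to0}\ \limsup_{m\to\infty}\ \limsup_{\omega\to0}\ \|f_{\tau,m,\omega}(b)-g(b)\|\le C\rho(b).
\]
This bound is trivial when $\rho(b)\ge\operatorname{diam}Y$. The integrands are uniformly bounded, so three applications of the reverse Fatou lemma finish the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{Feasibility.} All prices offered lie in $\cP$. Along a path, $w_{i+1}/w_i$ lies between the smallest and the largest of the ratios $q_{i+1,l}/q_{i,l}$. On a straight segment these extremes are attained by the same goods at every step, so the bounds telescope. Income therefore stays within a factor $\Gamma$ of its initial value. Hence the paths of a survey have incomes in $[I_0/(2\Gamma^2),2\Gamma^2I_1]$, and the paths of a link have incomes in $[I_0/\Gamma^2,\Gamma^2I_1]$. The bounds \eqref{eq:d} and \eqref{eq:crude} hold until an inconsistency occurs, so a return journey lies below its path by at most $Ch_0$. All incomes offered thus lie in $\cI$.

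\medskip\noindent\textbf{Number of offers.} By Lemma~\ref{lem:survey} and \eqref{eq:M}, a trial with index $r$ makes at most $M^C/h_r$ offers. We have $N\le M$ and $1/h_N\le4M^9/\eps$. The total is therefore at most $M^C\ln(1/\delta)/\eps$. Since $M=M_0^k$, this is bounded by \eqref{eq:main} for a suitable $C_*$.

\medskip\noindent\textbf{Power.} Let $d(g)>\eps$. Define $\rho(b)=\operatorname{diam}Y$ on $E_0$. If $r\ge1$ is the first index with $b\in E_r$, put $\rho(b)=M^8h_{r-1}$. If there is no such index, put $\rho(b)=M^8h_N$. Outside $E_0$ the audit at the root is consistent, so $g(b)$ exhausts the budget. Proposition~\ref{prop:utility}, Lemma~\ref{lem:regular} and the bound on the density give
\[
\eps<C\int\rho\,\mathrm d\mu\le M^9h_N+M^9\sum_{r=0}^Nh_r|E_r|.
\]
Hence $M^9\sum_rh_r|E_r|>\eps/2$.

By Lemma~\ref{lem:survey}(c), a trial selects a given node $\nu$ of depth $j<k$ with probability at least $|\Sigma_\nu|/(kC^j|\Sigma_{\mathrm{root}}|)\ge|\Sigma_\nu|/M$. Here we disregard stopping caused by conflicts between different surveys, which can only raise the probability of an inconsistency. The trial then draws $b$ with density $1/|\Sigma_\nu|$. Summing over nodes, a trial with index $r$ is inconsistent with probability at least $|E_r|/M$. The probability that every trial is consistent is at most
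\[
\exp\Big(-\frac{2M^9\ln(1/\delta)}{\eps}\sum_rh_r|E_r|\Big)\le\delta.
\]
This proves (i). If $g\in\cG$, condition (C3) always holds, so any inconsistency is a failure of (C1) or (C2). This proves (ii). The statements about size were noted in Section~\ref{sec:setup}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Normalise budgets by $\pi=p/(p\cdot\one)$ and $m=I/(p\cdot\one)$. The pairs $(\pi,m)$ lie in an affine space of dimension $\ell$. On some ball $O$ in this space, the image of $\mu$ has a density bounded away from zero. For a map $G(\pi,m)$ with values in $\one^\perp$, put
\[
g_G=G+(m-\pi\cdot G)\one.
\]
This bundle exhausts the budget, and $G=0$ gives $g_0$. There is $\beta_0\in(0,1]$ such that $g_G$ is a choice function whenever $G$ is Borel and $\|G\|\le\beta_0$, and $g_G\in\cG$ if $G$ is also $\beta_0$-Lipschitz.

\medskip\noindent\textbf{Step 1: rational members of the family.} \emph{If $G=\nabla\phi(\pi)$, where $\phi$ is concave and $C^1$ on the hyperplane $\pi\cdot\one=1$, and $\|G\|\le\beta_0$ on the simplex, then $g_G\in\cR$.}

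Let $\psi(\pi)=\sum_l\max\{0,1/\pi_l-C\}^2$, with $C$ so large that $\psi$ vanishes at all normalised prices from $\cP$. Define $u(y)=\min_\pi[\pi\cdot y-\phi(\pi)+\psi(\pi)]$ over the open simplex. The minimum is attained, so $u$ is concave, continuous and strictly increasing. If $u$ were constant on a segment, a minimiser at its midpoint would be a minimiser at both ends. The first-order conditions would make the segment parallel to $\one$, contradicting strict monotonicity. So $u$ is strictly quasi-concave. On the budget $(\pi,m)$ we have $u\le m-\phi(\pi)$, and the first-order condition shows that $g_G(\pi,m)$ attains this bound. In particular $g_0\in\cF$.

\medskip\noindent\textbf{Step 2: members far from rationality.} \emph{Let $v\in\one^\perp$ be a unit vector, and let $\|G\|\le\beta_0$. Suppose that $v\cdot G-\sigma\,v\cdot\pi$ is constant on a ball of radius $a$ in $O$, where $0<\sigma a\le1$. Then for every $f\in\cR$, the integral of $\|f-g_G\|$ over that ball is at least $\sigma a^{\ell+1}/C$.}

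Let $s=a/8$. Pair each point $(\pi,m)$ of the concentric ball of radius $a/2$ with
\[
(\pi',m')=\big(\pi+sv,\ \ m+s\,v\cdot G(\pi,m)+\sigma s^2/2\big).
\]
This map preserves volume, and its image lies in the ball of radius $a$. The demand $f$ depends only on $(\pi,m)$ and exhausts the budget. If $\|f-g_G\|<\sigma s/2$ at both points of a pair, then
\[
\pi'\cdot f(\pi,m)=m+s\,v\cdot f(\pi,m)<m',\qquad\pi\cdot f(\pi',m')=m'-s\,v\cdot f(\pi',m')<m.
\]
This violates GARP. So the error is at least $\sigma s/2$ at one point of each pair, and integration proves the claim.

\medskip\noindent\textbf{Step 3: parts (i) and (ii).} For small $a$, take $H\ge a^{-\ell}/C$ disjoint balls of radius $2a$ in $O$. Choose $H'\le H/4$ of them uniformly at random. On a chosen ball with centre $(\pi_0,m_0)$, put $G=\sigma\chi\,(\pi-\pi_0)$. Here $\chi$ takes values in $[0,1]$, is $(1/a)$-Lipschitz, equals $1$ on the concentric ball of radius $a$, and vanishes on the boundary. Put $G=0$ elsewhere. Then $\|G\|\le2\sigma a$, and $G$ is $3\sigma$-Lipschitz. If $2\sigma a\le\beta_0$, Step 2 gives $d(g_G)\ge H'\sigma a^{\ell+1}/C$.

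Fix the randomness of the design and run it against $g_0$. It visits at most $n$ balls. If none of them was chosen, the run against $g_G$ is identical and the test does not reject. For $n\le H/2$, this event has probability at least $(1-2H'/H)^n\ge\exp(-4nH'/H)$. Power $1-\delta$ against every such $g_G$ therefore requires
\[
n\ge\min\Big\{\frac H2,\ \frac{H\ln(1/\delta)}{4H'}\Big\}.
\]
For (i), take $\sigma=\beta_0/(2a)$ and $H'=\lceil C\eps H\rceil$, and let $a\to0$. For (ii), take $\sigma=\beta_0/3$, $H'=1$ and $a=(C\eps)^{1/(\ell+1)}$, so that $g_G\in\cG$. In both cases $d(g_G)>\eps$ when $C$ is large.

\medskip\noindent\textbf{Step 4: part (iii).} Draw $v$ uniformly from the unit sphere of $\one^\perp$, which has dimension $\ell-2$. Write $x=\pi-\one/\ell$. For a small constant $\beta>0$ and $\sigma=C\eps\le1$, put
\[
\phi(\pi)=-\tfrac\beta2\big(\|x\|^2-(1+\sigma)(v\cdot x)^2\big),\qquad G=\nabla\phi.
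\]
Then $g_G\in\cG$ and $v\cdot G=\beta\sigma\,v\cdot\pi$. By Step 2, $d(g_G)>\eps$ when $C$ is large.

We use the interpolation theorem of \citet{THG}, stated here for concave functions. Finitely many triples $(\pi_i,\phi_i,G_i)$ are the points, values and gradients of a concave function with $2\beta$-Lipschitz gradient if and only if
\[
\phi_i+G_i\cdot(\pi_j-\pi_i)-\phi_j\ge\frac1{4\beta}\|G_i-G_j\|^2\qquad\text{for all }i,j.
\]
Apply it to the values and gradients of $\phi$ at the prices offered. Let $\Delta=\pi_j-\pi_i$, and let $\Delta_\perp$ be its component orthogonal to $v$. The inequality reduces to $\|\Delta_\perp\|^2\ge(2\sigma+\sigma^2)(v\cdot\Delta)^2$. The design is non-adaptive, so $\Delta$ is independent of $v$. For each pair, the inequality therefore fails with probability at most $C\sigma^{(\ell-2)/2}$.

If it holds for all pairs, let $\tilde\phi$ be the concave interpolant. Its gradient is bounded by $C\beta$ on the simplex and is $2\beta$-Lipschitz. For small $\beta$, Step 1 gives $g_{\nabla\tilde\phi}\in\cF$. This demand generates the data, so the test does not reject. The power averaged over $v$ is thus at most $Cn^2\eps^{(\ell-2)/2}$. It must be at least $\frac34$, which proves (iii). \qed

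\end{document}
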